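# Learning CoFrNets: Polynomial-Time Recovery of Deep Continued Fraction Networks from Random Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

CoFrNets are neural networks built from continued fractions, called ladders, whose terms are affine functions of the input. So far, the evidence that they can be learned has been empirical. We prove that every well-conditioned CoFrNet with at least as many outputs as ladders can be recovered from Gaussian examples in polynomial time. This includes every well-conditioned single ladder. The depth may be proportional to the input dimension, the weights need not be random, and no queries or intermediate labels are used. All weights are found to accuracy $\epsilon$ in time polynomial in the dimensions and in $\log(1/\epsilon)$. The number of accurate digits required of a label grows linearly with the depth, which we show to be necessary. For prediction with a single ladder, the running time and the tolerated noise do not depend on the depth at all. The proof rests on two properties of continued fractions: a ladder obeys a Riccati equation that exposes its top layer, and the gradients of different layers cannot cancel.

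## 1 Introduction

> "If, when the less of two unequal magnitudes is continually subtracted in turn from the greater, that which is left never measures the one before it, the magnitudes will be incommensurable."

Euclid (*Elements* X.2, in Heath's translation) is describing what became the continued fraction algorithm. By removing the integer part, inverting and repeating, it reads off the terms of

$$[a_0;a_1,\dots,a_d]=a_0+\cfrac{1}{a_1+\cfrac{1}{\ddots+\cfrac1{a_d}}}$$

from the value alone. Puri et al. [1] obtained a neural architecture by making each term an affine function of an input $x\in\mathbb R^p$. Such a fraction is a *ladder*, its terms are *rungs*, and a linear combination of ladders is a CoFrNet. Its attributions are explicit expressions in its weights. Puri et al. noted that expressive power leaves open whether those weights can be found, and they investigated this by experiment. One strategy they suggested for later study is to build a ladder one rung at a time.

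Is there a Euclidean algorithm for ladders? There are two obstacles. First, there is no integer part. With weights of standard size, $a_0(x)$ and the remainder have the same order of magnitude, and the remainder has poles, so the label does not even have a mean. Second, the inversions magnify errors. Peeling down to rung $k$ requires the first rung to an accuracy exponentially small in $k$, far beyond the sampling error of a polynomial number of examples.

We replace the integer part by a differential equation. In one direction of input space, a ladder $f$ satisfies $\partial f=-(f-a_0)^2$. This equation can be estimated from examples by convex programming, with an error that does not depend on the depth. It lets us read the next few rungs. We then select examples on which these new rungs are all large, which screens off the unknown remainder of the ladder. On these examples, one least squares step squares the error in all earlier rungs. The two steps alternate until the ladder is exhausted.

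In summary, our main contribution is Theorem 1: all weights of a well-conditioned CoFrNet can be recovered from random examples in polynomial time, even at depth $\Theta(p)$. Theorem 2 gives a depth-independent guarantee for prediction under noise, and shows that the label accuracy in Theorem 1 has the right dependence on depth.

## 2 Related Work

**Continued Fraction Networks.** Later work has studied approximation rates [2] and used ladders in language models [3, 4]. Unstable training of deep ladders has been addressed by releasing rungs gradually [3], reimplementing division [4] and reparametrizing [5]. We know of no earlier learning guarantee for the architecture. Rational interpolation requires $\binom{p+d}{d}$ unknowns, and remains exponential in $d$ even when the relevant subspace is known.

**Learning Deep Networks from Examples.** Chen, Klivans and Meka [6] learn deep ReLU networks under Gaussian inputs in time polynomial in the dimension but exponential in the network's size. Polynomial-time results for hierarchical targets reach slowly growing [7] or logarithmic [8] depth. The idea that later layers should be used to correct earlier ones is due to Allen-Zhu and Li [7]. Daniely [9] handles arbitrary depth when intermediate labels are supplied. Our target has linear depth and only its output is observed. Exponentially accurate labels have previously been used to learn a single periodic neuron [10].

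**Recovery from Queries.** Fefferman [11] used poles to prove identifiability of deep networks. With chosen inputs, one can reconstruct certain deep polynomial networks [12] and random algebraic branching programs of small width [13]. A ladder is a quotient of two such programs of width two.

**Borrowed Tools.** Stein's identity is a standard tool for learning shallow networks [14], and fitting a differential equation in weak form is standard in system identification [15]. Lemma 1 is a form of one-dimensional Anderson localization, proved by the method of Furstenberg [16] and Kunz and Souillard [17]. Fact (G5) below is the leave-one-out leverage argument, as used in [18].

## 3 Preliminaries

The *tails* of a ladder are $z_j=[a_j;\dots,a_d]$, with $z_{d+1}=\infty$. Matrices act on $\mathbb R\cup\{\infty\}$ by Möbius transformations. Put

$$A(t)=\begin{pmatrix}t&1\\1&0\end{pmatrix},\qquad M_{i,j}(a)=A(a_{i+1})\cdots A(a_j),\qquad M_{j,j}(a)=I.$$

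Then $z_{i+1}=M_{i,j}(a)z_{j+1}$, and the upper left entry of $M_{i,j}(a)$ is the *continuant* $K(a_{i+1},\dots,a_j)$. These matrices have determinant $\pm1$, so $\|M^{-1}\|=\|M\|\ge1$. Also $\|A(t)\|\le1+|t|$.

Because of the poles we use the chordal distance $\chi(z,z')=|z-z'|/\sqrt{(1+z^2)(1+z'^2)}\le1$. If $v,v'$ are unit vectors proportional to $(z,1),(z',1)$ and $|\det M|=1$, then

$$\chi(Mz,Mz')=\frac{\chi(z,z')}{\|Mv\|\,\|Mv'\|}.\tag{1}$$

In particular, $\chi$ is invariant under inversion, and

$$\chi(z+s,z'+t)\le|s-t|+(1+|t|)^2\chi(z,z').\tag{2}$$

**Definition 1.** Affine functions $a_j=w_j^Tx+b_j$ form a *$\kappa$-regular family* if $|b_j|\le\kappa$ and the matrix $W$ with rows $w_j^T$ satisfies $\kappa^{-2}I\preceq WW^T\preceq\kappa^2I$.

For example, up to $p/2$ rungs with independent $\mathcal N(0,1/p)$ weights and biases in $[-1,1]$ are 4-regular with high probability.

Unless stated otherwise, $x\sim\mathcal N(0,I)$, and $\|h\|$ is the Gaussian $L^2$ norm of a function $h$. For an affine function this is the Euclidean norm of its coefficients. The letter $C$ denotes constants that depend only on $\kappa$ and on degrees or exponents that have been fixed. The size parameter $N$ exceeds the input dimension, the output dimension and a large constant. Running times count operations on real numbers, including elementary functions, Gaussian sampling and standard linear algebra.

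We use five standard facts. All families in them are regular.

**(G1) Freeing rungs.** Let $u_j$ be the columns of $W^T(WW^T)^{-1}$. Moving $x$ along $u_j$ changes $a_j$ at unit speed and changes no other member of the family. To *free* a set $J$ of rungs is to condition on the component of $x$ orthogonal to $\{u_j:j\in J\}$. The other rungs are then frozen, and $(a_j)_{j\in J}$ is Gaussian with covariance between $\kappa^{-2}I$ and $\kappa^2I$. After freeing rung $j$, the tail $z_j$ has density at most $\kappa$. Hence $\Pr(|z_j|<t)\le Ct$ and $\Pr(|z_j|>t)\le C/t$.

**(G2) Polynomials.** For polynomials of bounded degree, all Gaussian $L^s$ norms with $1\le s<\infty$ are comparable. Moreover $\|gh\|\le C\|g\|\|h\|$ and $\|\partial_uh\|\le C\|u\|\|h\|$ [19]. A nonzero polynomial of degree at most $r$ satisfies $\Pr(|h|\le t\|h\|)\le Ct^{1/r}$ [20]. None of the constants depends on the dimension.

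**(G3) Products.** For fixed $s$, we have $\mathbb E\prod_{j\in J}(1+|a_j|)^s\le C^{|J|}$. This follows from $(1+|t|)^s\le e^{st}+e^{-st}$.

**(G4) Perturbations.** If $\sum_j\|a_j-c_j\|\le\rho\le1/C$, then $(c_j)$ is $2\kappa$-regular. By Pinsker's inequality, the laws of $(a_j(x))_j$ and $(c_j(x))_j$ are within $C\rho$ in total variation.

**(G5) Leverage.** Let $\phi,\phi_1,\dots,\phi_s$ be i.i.d. in $\mathbb R^r$. With probability at least $1-2r/s$, we have $\langle\phi,\vartheta\rangle^2\le\sum_i\langle\phi_i,\vartheta\rangle^2$ for all $\vartheta$. Indeed, the $s+1$ leverage scores are exchangeable and sum to at most $r$, and the inequality holds when the score of $\phi$ is at most $1/2$.

## 4 Learning Algorithm

This section describes the model and the three components of the algorithm. The propositions are proved in the appendices.

**Model.** A CoFrNet with $L$ ladders and $q$ outputs is

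$$F(x)=F_0(x)+\sum_{l=1}^LV_lf_l(x),\qquad f_l=[0;a^l_1,\dots,a^l_d],$$

where $F_0$ is affine and $V_l\in\mathbb R^q$. This is the form of the ensembles in [3]. Since

$$\lambda[0;a_1,a_2,a_3,\dots]=[0;a_1/\lambda,\lambda a_2,a_3/\lambda,\dots],\tag{3}$$

we normalize $\|V_l\|=1$. Two symmetries remain: permuting the ladders, and negating $V_l$ together with all rungs of $f_l$.

We call $F$ *$\kappa$-regular* if its $Ld$ rungs form a $\kappa$-regular family, the coefficient matrix of $F_0$ has operator norm at most $\kappa$, and $V=(V_1,\dots,V_L)$ satisfies $V^TV\succeq\kappa^{-2}I$. This entails $Ld\le p$ and $L\le q$. A single ladder is the case $L=q=1$.

*Examples with noise $\tau$* are i.i.d. pairs $(x,\mathbf y)$ with $x\sim\mathcal N(0,I_p)$ and $\|\mathbf y-F(x)\|\le\tau$. The error may depend on $x$ in any way.

**Separating the Ladders.** Fix a working accuracy $\delta=N^{-C_1}$, where $C_1$ is a large constant chosen in Section 5. *Constants written $C$ never depend on $C_1$.* Running times written $\mathrm{poly}(N)$, and the lower bound on $N$, may depend on it.

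Put $Z=C(1+\|x\|+\sum_l|f_l|)$. The density bound in (G1) gives

$$\Pr(Z>t)\le N^3/t,\tag{4}$$

also when $x\sim\mathcal N(v,I)$ with $\|v\|\le N$.

Near a pole of $f_l$, the label points in the direction $\pm V_l$. This separates the ladders up to a small leak.

**Proposition 1.** *Let $\tau\le\delta$. In time $\mathrm{poly}(N)$ and with probability $1-O(1/N)$, one can do the following for each $l$. After appending an independent Gaussian coordinate to $x$, one can convert examples into triples $(x,\xi,y)\in\mathbb R^{p+1}\times\mathbb R^{L-1}\times\mathbb R$ such that:*

1. *$|y-\beta^T\xi-[a_0;\dots,a_d]|\le C\tau$ for unknown rungs $a_j$ and an unknown vector $\beta$ with $\|\beta\|\le\delta$.*
2. *The $a_j$, together with the rungs of the ladders $f_{l'}$ for $l'\ne l$, form a $C$-regular family.*
3. *$\|(1,x,\xi)\|\le Z$ and $\|\xi-\xi^*\|\le\delta Z$, where $\xi^*=(g_{l'}+f_{l'})_{l'\ne l}$ for affine $g_{l'}$ of norm at most $C$.*

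*Given the $a_j$ and $\beta$ to accuracy $\epsilon'\le N^{-C}$ for every $l$, one can compute the weights of $F$, up to symmetry, to accuracy $N^C(\epsilon'+\tau)$.*

From now on we work with one such ladder, and enlarge $\kappa$ so that the family in item 2 is $\kappa$-regular. When $L=1$, the vectors $\xi$ and $\beta$ are absent.

**Reading New Rungs.** Differentiating $z_j=a_j+1/z_{j+1}$ along $u_{j+1}$ gives the Riccati equation

$$\partial_{u_{j+1}}z_j=-(z_j-a_j)^2.\tag{5}$$

The deeper rungs enter only through the direction $u_{j+1}$. The equation is linear in this direction and in the quadratic polynomial on the right. Gaussian integration by parts therefore turns it into linear moment conditions.

**Proposition 2.** *There is $\eta_0=\eta_0(\kappa)>0$ with the following property. Let $a_0,\dots,a_d$ be $\kappa$-regular. Suppose we observe i.i.d. triples $(x,\omega,\tilde z)$, where $\omega\in\{0,1\}$ is a function of $a_0(x),\dots,a_{j-1}(x)$ and*

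$$\Pr(\omega=0)\le\eta_0,\qquad\|\omega\,\chi(\tilde z,z_j)\|_{L^{4/3}}\le\sigma\le1.$$

*In time $(N/\sigma)^C$ and with probability at least $1-N^{-3}$, one can find affine $c_j,\dots,c_d$ such that*

$$\|c_{j+i}-a_{j+i}\|\le\begin{cases}C^{i+1}\sigma,&j+i\le d-2,\\C^{i+1}\sigma^{1/4},&j+i\ge d-1.\end{cases}$$

We will read about $m=\lceil\ln N\rceil$ rungs at a time, so that the factor $C^{i+1}$ is polynomial in $N$.

**Correcting Old Rungs.** Given estimates $c_0,\dots,c_k$ and $\hat\beta$, write

$$\ell_0=a_0-c_0+(\beta-\hat\beta)^T\xi,\qquad\ell_j=a_j-c_j\quad(j\ge1).$$

For a function such as $\ell_0$ that is affine in $x$ and further variables, $\|\cdot\|$ means the Euclidean norm of all its coefficients. We weight each error by the amount that peeling magnifies it.

**Definition 2.** A *head* consists of $\hat\beta,c_0,\dots,c_k$ and known radii $r_j\ge\|\ell_j\|$. Put

$$\Lambda_k(r,a)=\sum_{j=0}^kr_j\|M_{j,k}(a)\|^2.$$

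The head has *quality* $(\rho,\eta)$ if $\Pr(\Lambda_k(r,a)>\rho)\le\eta<1$.

Quality $(\rho,\eta)$ implies $\sum_jr_j\le\rho$. By (G4), the observable event $\Omega=\{\Lambda_k(r,c)\le\rho\}$ has probability at least $1-\eta-C\rho$.

The *peeled label* is $\tilde z=M_{-1,k}(c)^{-1}(y-\hat\beta^T\xi)$. Let $\tilde\ell_0$ be $\ell_0$ plus the label error in item 1 of Proposition 1, and let $\tilde\ell_j=\ell_j$ for $j\ge1$. Since $A(c+\ell)=A(c)(I+\ell e_2e_1^T)$,

$$\tilde z=Ez_{k+1},\qquad E=\prod_{j=0}^k(I+\tilde\ell_jX_j),\qquad X_j=M_{j,k}(c)^{-1}e_2e_1^TM_{j,k}(c).\tag{6}$$

Put $\Sigma=\sum_{j\le k}|\tilde\ell_j|\,\|M_{j,k}(c)\|^2$. Then $\|E-I\|\le e^\Sigma-1$, so on $\Omega$,

$$\chi(\tilde z,z_{k+1})\le\min(1,C\Sigma),\qquad\Sigma\le\rho Z+\Delta,\qquad\Delta:=C\tau\|M_{0,k}(c)\|^2.\tag{7}$$

By (G3), $\|\Delta\|_{L^2}\le\tau_*$, where $\tau_*:=C^d\tau$.

The correction is a single Gauss–Newton step. It uses examples in $\Omega$ on which the next $m$ rungs are close to a large constant.

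**Proposition 3.** *There is a constant $C_2$, independent of $C_1$, such that the following holds when $C_1\ge C_2$. Suppose a head $c_0,\dots,c_k$ has quality $(\rho,\eta)$, with $\tau_*\le\rho\le N^{-C_2}$ and $\eta\le1/2$. Suppose also that either*

* *(a) $k=d$; or*
* *(b) $k+m<d$, $\rho\ge\delta$, and we know $c_{k+1},\dots,c_{k+m}$, each within $\rho$ of the true rung.*

*In time $\mathrm{poly}(N)$ and with probability at least $1-N^{-3}$, one can compute a head of the same length with quality*

$$\big(N^{C_2}(\rho^2+\tau_*),\ \eta+N^{-2}\big).$$

The loss $N^{C_2}$ does not grow with $k$. This is what allows linear depth.

## 5 Polynomial-Time Recovery

The argument has three parts: i) the influence of a rung decays exponentially with its depth, which is what makes the constants in Proposition 2 independent of $d$; ii) reading and correcting extend a head by one rung and restore its accuracy; iii) once the head is the whole ladder, repeated correction reaches any desired accuracy.

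**Lemma 1** (Localization). *Let $a_0,\dots,a_d$ be $\kappa$-regular. Then for $n\le d$,*

$$\mathbb E\,\chi\big([a_0;\dots,a_d],[a_0;\dots,a_n]\big)\le Ce^{-n/C}.$$

*Proof.* Let $M=M_{-1,n-1}(a)$. We first show that $\mathbb E\|M\|^{-1}\le\theta^{\lfloor n/2\rfloor}$ for some $\theta=\theta(\kappa)<1$.

The operator $\pi_M\varphi(z)=|M'(z)|^{1/2}\varphi(Mz)$ is unitary on $L^2(\mathbb R)$. It is the product, in reverse order, of the operators $\pi_{A(a_j)}=US_{a_j}$, where $S_t\varphi(z)=\varphi(z+t)$ and $U\varphi(z)=\varphi(1/z)/|z|$.

In distribution, $a=a'+g/\kappa$, where $g$ is a standard Gaussian vector independent of $a'$. Averaging over $g$ replaces each $S_{a_j}$ by $S_{a'_j}\Gamma$. Here $\Gamma$ is convolution with $\mathcal N(0,\kappa^{-2})$, which commutes with shifts. Hence $\|\mathbb E\pi_M\|\le\theta^{\lfloor n/2\rfloor}$ with $\theta=\|\Gamma U\Gamma\|$.

Suppose $\theta=1$, and take unit vectors $\varphi_i$ with $\|\Gamma U\Gamma\varphi_i\|\to1$. Then $\|\Gamma\varphi_i\|\to1$, so the Fourier transforms of the $\varphi_i$ concentrate at the origin. Consequently $\Gamma\varphi_i-\varphi_i\to0$ and $\int_{-1}^1|\varphi_i|^2\to0$. It follows that $\|\Gamma U\varphi_i\|\to1$, so also $\int_{-1}^1|U\varphi_i|^2\to0$. But these two integrals sum to one. Thus $\theta<1$.

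The unit vector $\varphi(z)=(\pi(1+z^2))^{-1/2}$ satisfies $\pi_M\varphi\ge\varphi/\|M\|$ pointwise. Therefore $\mathbb E\|M\|^{-1}\le\mathbb E\langle\pi_M\varphi,\varphi\rangle\le\theta^{\lfloor n/2\rfloor}$.

The two fractions in the lemma are $Mz_n$ and $Ma_n$. Let $z^-$ be the direction that $M$ contracts most, so that $\|Mv\|\ge\|M\|\chi(z,z^-)$ in the notation of (1). The set $\{|z|\le B:\chi(z,z^-)\le t\}$ has diameter at most $2t(1+B^2)$. Free rung $n$, which freezes $z^-$, and take $B=t^{-1/3}$. By (G1), both $z_n$ and $a_n$ are at distance at least $t$ from $z^-$, except with probability $Ct^{1/3}$. By (1) and $\chi\le1$, the expectation is at most $Ct^{1/3}+\theta^{\lfloor n/2\rfloor}/t$. Take $t=\theta^{n/4}$. ∎

**Theorem 1** (Recovery Theorem). *For every $\kappa$ there are a constant $C_*$ and a randomized algorithm with the following property. Let $F$ be a $\kappa$-regular CoFrNet with known $L$ and $d$. Let $0<\epsilon<1/2$ and $N=p+q+\lceil\log_2(1/\epsilon)\rceil+C_*$. Given examples with noise*

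$$\tau=\epsilon\,C_*^{-d}N^{-C_*},$$

*the algorithm uses at most $N^{C_*}$ examples and operations. With probability at least $0.99$, it returns $F_0$, every $V_l$ and every rung to within $\epsilon$, up to the symmetries of the network.*

*Proof.* By Proposition 1, it suffices to find $\beta$ and the rungs of each separated ladder to accuracy $\epsilon'=\epsilon N^{-C}$. We choose $C_1$ below, and then take $C_*$ large enough that

$$\tau_*\le\min\big(\delta^2,\ \epsilon'N^{-C_2}/4\big).$$

Every step uses fresh examples. We maintain a head $c_0,\dots,c_k$ of quality $(\delta,2(k+1)N^{-2})$. We start at $k=-1$ with the empty head, $\hat\beta=0$, $\Omega$ the whole space and $\tilde z=y$.

*Reading.* Let $\omega=1_\Omega$. By (4), $\mathbb E\min(1,\delta Z)^{4/3}\le4N^3\delta$. So (7) gives

$$\|\omega\,\chi(\tilde z,z_{k+1})\|_{L^{4/3}}\le\sigma:=N^3\delta^{3/4}.$$

For $k=-1$, the same bound follows from $|y-z_0|\le\delta Z+C\tau$.

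The hybrid family $c_0,\dots,c_k,a_{k+1},\dots,a_d$ is $2\kappa$-regular and has the same tail $z_{k+1}$. The weight $\omega$ is a function of its first $k+1$ rungs, and $\Pr(\omega=0)\le2/N+C\delta\le\eta_0(2\kappa)$. We may therefore apply Proposition 2 to the hybrid family, with $j=k+1$.

*Extending.* Suppose $k+1+m\le d-2$. We obtain $c_{k+1},\dots,c_{k+1+m}$ with errors at most $N^C\delta^{3/4}$. Append $c_{k+1}$ to the head with this radius. If $k=-1$, add $\delta$ to the radius to account for $\beta$. Since

$$\Lambda_{k+1}(r,a)\le(1+|a_{k+1}|)^2\Lambda_k(r,a)+r_{k+1},\tag{8}$$

the longer head has quality $(\rho,(2k+3)N^{-2})$ with $\rho=N^C\delta^{3/4}$.

Proposition 3(b) improves this to $(N^C\delta^{3/2},(2k+4)N^{-2})$. The constants $C$ and $C_2$ do not depend on $C_1$. So for large $C_1$, the hypotheses of that proposition hold and $N^C\delta^{3/2}\le\delta$. This restores the invariant at $k+1$.

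*Finishing.* Otherwise at most $m+2$ rungs remain. Proposition 2 gives all of them with error at most $N^C\delta^{1/4}$. Append them all. By (8), (G3) and Markov's inequality, the resulting head has quality $(\rho,3/N)$ with $\rho=N^C\delta^{1/4}$. For large $C_1$, this is at most $N^{-C_2}/4$.

While $\rho\ge\epsilon'$, Proposition 3(a) halves $\rho$ and adds $N^{-2}$ to the exceptional probability. After at most $2N$ applications, the quality is $(\epsilon',5/N)$. Hence $\sum_j\|\ell_j\|\le\epsilon'$.

Over all ladders there are $O(N^2)$ calls to Propositions 2 and 3. The total time is $\mathrm{poly}(N)$, and the total failure probability is $O(1/N)$. ∎

**Remark.** Theorem 1 implies that two regular CoFrNets of the same size that compute the same function have the same weights, up to symmetry. The rung-by-rung contributions in the continuant attributions of [1] are therefore determined by the function.

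**The Role of Label Noise.** Accurate labels are needed for the deep weights, but not for prediction.

**Theorem 2.** *Let $f=[a_0;\dots,a_d]$ have $\kappa$-regular rungs.*

1. *Let $0<\epsilon<1/2$, and suppose only that the examples satisfy $\mathbb E\chi(y,f(x))\le\epsilon^C$. In time $(p/\epsilon)^C$ and with probability at least $0.99$, one can find a ladder $\hat f$ with $\mathbb E\chi(\hat f,f)\le\epsilon$.*
2. *Let $d\ge1$, and let $f'$ be $f$ with its last rung negated. With noise $\tau\ge Ce^{-d/C}$, distinguishing $f$ from $f'$ with probability $2/3$ can require $e^{d/C}/C$ examples.*

*Proof.* For item 1, take $n=\min(d,\lceil C\ln(1/\epsilon)\rceil)$. By Lemma 1, truncating at depth $n$ costs at most $\epsilon/2$. Apply Proposition 2 with $j=0$ and $\omega\equiv1$, using $\|\chi\|_{L^{4/3}}\le(\mathbb E\chi)^{3/4}$. Let $\hat f=[c_0;\dots,c_n]$. By (2),

$$\chi(\hat f,[a_0;\dots,a_n])\le\sum_{j\le n}|a_j-c_j|\prod_{i<j}(1+|a_i|)^2.$$

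By (G3), the expectation is at most $C^{n+1}\sigma^{1/4}$. This is at most $\epsilon/2$ when $\sigma$ is a sufficiently high fixed power of $\epsilon$.

For item 2, both ladders have the truncation $[a_0;\dots,a_{d-1}]$. Lemma 1 and the tail bound in (G1) give $\Pr(|f-f'|>Ce^{-d/C})\le Ce^{-d/C}$. Label the examples of $f$ exactly. Label those of $f'$ by $f(x)$ whenever this is within the noise bound, and exactly otherwise. The two laws of an example are then within $Ce^{-d/C}$ in total variation. ∎

So $\Theta(d)$ accurate digits per label, up to an additive $O(\log(N/\epsilon))$, are necessary and sufficient for recovery from polynomially many examples.

## 6 Discussion

We have shown that deep CoFrNets can be learned one rung at a time, provided that the earlier rungs are corrected after each addition. The algorithm is not gradient descent. Its exponent depends on $\kappa$ and has not been optimized, and we make no claim about its practical speed.

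Several cases remain open. We treat the exact reciprocal and not the clipped versions used in implementations. We assume Gaussian inputs. We also need at least as many outputs as ladders, so a scalar sum of several ladders is not covered. Finally, our rungs are linearly independent. Some restriction of this kind may be unavoidable, since continuants of unrestricted affine functions approximate every polynomial with a small formula [21]. It would be interesting to know whether it suffices for every block of $O(\log d)$ consecutive rungs to be well conditioned. That would allow the depth to exceed the dimension.

## References

[1] I. Puri, A. Dhurandhar, T. Pedapati, K. Shanmugam, D. Wei, K. R. Varshney. CoFrNets: Interpretable neural architecture inspired by continued fractions. NeurIPS 2021; arXiv:2506.05586.

[2] C. Wang, X. Zhou, R. Hou, X. Cheng, R. Ding. CFNN: Continued fraction neural network. arXiv:2603.20634.

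[3] A. Dhurandhar et al. CoFrGeNet: Continued fraction architectures for language generation. arXiv:2601.21766.

[4] A. Dhurandhar et al. Non-expanding gated continued fraction architecture for feedforward layers in language models. arXiv:2611.26835.

[5] S. Pal et al. Spec-CoFrGeNet: Reparametrizing continued fraction networks for stable and accurate training. arXiv:2611.32041.

[6] S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS 2021.

[7] Z. Allen-Zhu, Y. Li. Backward feature correction: How deep learning performs deep (hierarchical) learning. COLT 2023.

[8] Y. Ren, Z. Wang, J. D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200.

[9] A. Daniely. Deep networks learn deep hierarchical models. arXiv:2601.00455.

[10] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS 2021.

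[11] C. Fefferman. Reconstructing a neural net from its output. Rev. Mat. Iberoamericana 10, 1994.

[12] J. Tang, Q. Chen, S. Ding, C. Fang. Beyond overparameterization: Provable learning of input-convex multi-layer polynomial networks with active queries. arXiv:2610.04999.

[13] N. Kayal, V. Nair, C. Saha. Average-case linear matrix factorization and reconstruction of low width algebraic branching programs. Comput. Complexity 28, 2019.

[14] M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: Guaranteed training of neural networks using tensor methods. arXiv:1506.08473.

[15] D. Messenger, D. Bortz. Weak SINDy for partial differential equations. J. Comput. Phys. 443, 2021.

[16] H. Furstenberg. Noncommuting random products. Trans. Amer. Math. Soc. 108, 1963.

[17] H. Kunz, B. Souillard. Sur le spectre des opérateurs aux différences finies aléatoires. Comm. Math. Phys. 78, 1980.

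[18] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS 2015.

[19] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[20] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. 8, 2001.

[21] K. Bringmann, C. Ikenmeyer, J. Zuiddam. On algebraic branching programs of small width. J. ACM 65, 2018.

## A Proof of Proposition 1

*Finding the columns.* Freeing the first rung of $f_l$ shows that $1/(Ct)\le\Pr(|f_l|>t)\le C/t$ for $t\ge1$. The lower bound holds because the conditional mean of $1/f_l$ is bounded by $C$ with probability at least $1/2$. Freeing two first rungs gives $\Pr(|f_l|>t,|f_{l'}|>t)\le C/t^2$.

Draw $NR$ examples, where $R=(N^4/\delta)^3$. With probability $1-O(1/N)$:

* every $|f_l|$ exceeds $2R$ on some example;
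* on no example do two of the $|f_l|$ exceed $R^{2/3}$;
* $\|F_0(x)\|\le R^{2/3}$ on all examples.

Each example with $\|\mathbf y\|\ge R$ then has $\mathbf y/\|\mathbf y\|$ within $CNR^{-1/3}$ of some $\pm V_l$, and every $l$ occurs. Since $\|V_l\pm V_{l'}\|\ge1/\kappa$ for $l\ne l'$, we can choose one representative per column. After applying symmetries, this gives $\hat V$ with $\|\hat V-V\|\le\delta/N$.

*Converting examples.* Let $G$ be the pseudoinverse of $\hat V$, and let $Y=G\mathbf y$. Let $H=(GV)^{-1}=I+O(\delta/N)$ and $\mathbf f=(f_l)_l$. Then $HY=HGF_0+\mathbf f+O(\tau)$. Dividing row $l$ by $H_{ll}$ gives

$$Y_l=h_l+\beta^T\xi+O(\tau),\qquad h_l=\frac{(HGF_0)_l+f_l}{H_{ll}},$$

where $\xi=(Y_{l'})_{l'\ne l}$ and $\beta=-(H_{ll'}/H_{ll})_{l'\ne l}$. By (3), $h_l$ is a ladder.

Put $y=Y_l+x_{p+1}$. The top rung then has bounded norm and is the only rung that involves $x_{p+1}$. This gives items 1 and 2. Item 3 follows from $Y=GF_0+\mathbf f+(GV-I)\mathbf f+O(\tau)$.

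*Reassembling the network.* We have $F=(F_0-VHGF_0)+VH\cdot GF$. Hence

$$\mathbf y=\Theta_1(1,x)+\Theta_2Y+O(\tau),$$

where $\Theta_1$ is the coefficient matrix of $F_0-VHGF_0$ and $\Theta_2=VH$.

Regress each coordinate of $\mathbf y$ on $\phi=(1,x,Y)$, using $N^5$ examples. Let $\vartheta$ be the error in the coefficients. By (G5), a fresh $\phi$ satisfies $|\langle\phi,\vartheta\rangle|\le N^C\tau$ with probability $1-O(N^{-3})$. By Lemma 4 in Appendix C and $\|Y-GF_0-\mathbf f\|\le\delta Z$, it also satisfies $\|\vartheta\|\le N^C|\langle\phi,\vartheta\rangle|$ with that probability, when $C_1$ is large. So we obtain $\Theta_1$ and $\Theta_2$ to accuracy $N^C\tau$.

Let $B$ be the matrix with zero diagonal whose rows are the vectors $\beta$. Then $GF=(I-B)^{-1}(h_l)_l$, so

$$F=\Theta_1(1,x)+\Theta_2(I-B)^{-1}(h_l)_l,\qquad\Theta_2(I-B)^{-1}=V\operatorname{diag}(H_{ll}).$$

Substitute the estimates and normalize the columns using (3). This magnifies errors by at most $N^C$. ∎

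## B Proof of Proposition 2

We apply Lemma 2 below to successive rungs, with fresh examples each time. The labels are $\tilde z_j=\tilde z$ and $\tilde z_{h+1}=1/(\tilde z_h-c_h)$. Let $\chi_i=\chi(\tilde z_{j+i},z_{j+i})$ and $\epsilon_i=\|c_{j+i}-a_{j+i}\|$. By (2),

$$\chi_{i+1}\le|c_{j+i}-a_{j+i}|+(1+|a_{j+i}|)^2\chi_i.$$

Unroll this recursion, and then apply Hölder's inequality once to each term. By (G2) and (G3),

$$\|\omega\chi_i\|_{L^{5/4}}\le C^i\sigma+\sum_{h<i}C^{i-h}\epsilon_h.$$

For $j+i\le d-2$, Lemma 2 and induction give $\epsilon_i\le C^{i+1}\sigma$, with a larger $C$. Each of the last two rungs costs a square root. ∎

**Lemma 2.** *In the setting of Proposition 2, assume instead that $\|\omega\chi(\tilde z,z_j)\|_{L^{5/4}}\le\sigma\le1$. In time $(N/\sigma)^C$ and with probability at least $1-N^{-4}$, one can estimate $a_j$ with error $C\sigma$ if $j\le d-2$, and with error $C\sqrt\sigma$ otherwise.*

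*Proof.* First let $j=d$, so that $z_j=a_j$. The function $\psi(z)=z/(1+\sqrt\sigma z^2)$ is $C/\sqrt\sigma$-Lipschitz with respect to $\chi$, and $|\psi(z)-z|\le\sqrt\sigma|z|^3$. Hence $\|\omega(\psi(\tilde z)-a_j)\|_{L^{5/4}}\le C\sqrt\sigma$. For small $\eta_0$, we have $\mathbb E[\omega(1,x)(1,x)^T]\succeq I/2$. So regressing $\psi(\tilde z)$ on $(1,x)$, over the examples with $\omega=1$, gives the claim. From now on $j<d$.

*Step 1: the estimator.* A *test function* of degree $r$ is $\Psi(x,y)=h(x,y)e^{-y^2}$, where $h$ is a polynomial of degree at most $r$. Set $\Psi(x,\infty)=0$ and $\|\Psi\|=\|h\|$. The constant $r=r(\kappa)$ is chosen in Step 4.

Write $h=\sum_ih_i(x)y^i$ and $h^*=C\sum_i|h_i|$. Then

$$|\Psi(x,y)|\le h^*(x),\qquad|\Psi(x,y)-\Psi(x,y')|\le h^*(x)\chi(y,y'),\tag{9}$$

and every fixed $L^s$ norm of $h^*$ is at most $C\|\Psi\|$.

Put $\langle\Psi\rangle=\mathbb E[\omega\Psi(x,z_j)]$, and let $\langle\Psi\rangle_{\rm emp}$ be the sample mean of $\omega\Psi(x,\tilde z)$. With the stated probability, all test functions of degree $r+3$ satisfy

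$$|\langle\Psi\rangle_{\rm emp}-\langle\Psi\rangle|\le C\sigma\|\Psi\|.\tag{10}$$

The bias is bounded by (9) and Hölder's inequality. The sampling error is bounded by applying Chebyshev's inequality to each of the $N^C$ elements of an orthonormal basis.

For a vector $u$ and a quadratic polynomial $Q(x,y)$, define

$$\mathcal S_{u,Q}\Psi=\partial_u\Psi-Q\,\partial_y\Psi-(u^Tx)\Psi.$$

This operator is linear in $(u,Q)$. It raises the degree by at most three, and multiplies the norm by at most $C(\|u\|+\|Q\|)$.

Write $u=u_{j+1}$ and $\bar y=y-a_j(x)$. On almost every line in direction $u$, the weight $\omega$ is constant and $\Psi(x,z_j(x))$ is smooth, including across the pole. By (5) and Gaussian integration by parts,

$$\langle\mathcal S_{u,\bar y^2}\Psi\rangle=0\quad\text{for every test function }\Psi.\tag{11}$$

The estimator minimizes

$$\sup\big\{|\langle\mathcal S_{\hat u,Q}\Psi\rangle_{\rm emp}|:\ \Psi\text{ of degree }r,\ \|\Psi\|\le1\big\}$$

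over $\|\hat u\|\le\kappa$ and nonnegative quadratics $Q=y^2-2c_j(x)y+Q_0(x)$ with $\|Q\|\le C$. It returns $c_j$. This is a semidefinite program of polynomial size, which we solve to additive accuracy $\sigma$.

The pair $(u,\bar y^2)$ is feasible. By (10) and (11), the difference $(v,R)=(\hat u-u,Q-\bar y^2)$ therefore satisfies

$$|\langle\mathcal S_{v,R}\Psi\rangle|\le C\sigma\|\Psi\|\quad\text{for }\Psi\text{ of degree }r.\tag{12}$$

*Step 2: eliminating the unknown direction.* Write $R+w_j^Tv=\lambda(x)\bar y+\mu(x)$, where $\lambda=2(a_j-c_j)$ and $\mu$ is quadratic. Using $w_j^Tu=0$, a direct calculation gives the commutator

$$[\mathcal S_{u,\bar y^2},\mathcal S_{v,R}]=-P\,\partial_y,\qquad P=\lambda\bar y^2+(\partial_u\lambda+2\mu)\bar y+\partial_u\mu.$$

By (11) and (12), $|\langle P\partial_y\Psi\rangle|\le C\sigma\|\Psi\|$ for $\Psi$ of degree $r-3$. Take $\Psi=h(x)e^{-y^2}$, and let $\Pi$ be the orthogonal projection onto polynomials in $x$ of degree at most $r-3$. We obtain

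$$\|\Pi(\omega G)\|\le C\sigma,\qquad G(x):=P(x,z_j)\,z_je^{-z_j^2}.\tag{13}$$

Put $\nu=\|\lambda\|+\|\mu\|$. In Steps 3 and 4 we assume $j\le d-2$. The constants there do not depend on $r$ until $r$ is chosen.

*Step 3: $\|G\|\ge\nu/C$.* Free rungs $j+1$ and $j+2$. Use $s=a_{j+1}$ and $t=z_{j+2}$ as affine coordinates on the resulting plane. There $a_j$ is constant, $\partial_u=\partial_s$, and $\bar y=t/(st+1)$ at $y=z_j$. Thus

$$(st+1)^2P=\lambda t^2+(\partial_s\lambda+2\mu)\,t(st+1)+(\partial_s\mu)(st+1)^2.$$

Suppose this polynomial vanishes. Then $st+1$ divides $\lambda t^2$, so $\lambda=0$. The equation becomes $\partial_s\big(\mu(st+1)^2\big)=0$, so $\mu=0$. The linear map from $(\lambda,\mu)$ to $G$ is therefore injective on the plane.

By compactness, when $|a_j|\le B$, the integral of $G^2$ over $[1,2]^2$ is at least $1/C_B$ times the squared coefficient norm of $(\lambda,\mu)$ on the plane. Let $\mathcal G$ be the event that $a_j$ and the conditional means of $s$ and $t$ are at most $B$ in absolute value. On $\mathcal G$, the conditional density on $[1,2]^2$ is bounded below. Hence

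$$\mathbb EG^2\ge\mathbb E[1_{\mathcal G}(\lambda^2+\mu^2)]/C_B.$$

Since $\Pr(\mathcal G^c)\le C/B$, (G2) and the Cauchy–Schwarz inequality prove the claim for a large constant $B$.

*Step 4: low degrees suffice.* We have $G=\Phi(x,z_j)$ for a test function $\Phi$ of degree four and norm at most $C\nu$. By (9),

$$\|(1-\omega)G\|\le C\eta_0^{1/4}\nu.$$

Let $x'$ be a standard Gaussian vector with correlation $1-1/r$ to $x$. For large $r$, the Hermite expansion and (9) give

$$\|G-\Pi G\|\le\|G(x)-G(x')\|_{L^2}\le C\nu\Big(r^{-1/2}+\|\chi(z_j(x),z_j(x'))\|_{L^4}\Big).$$

The last norm tends to zero as $r\to\infty$, uniformly over regular ladders. To see this, use Lemma 1 to replace $z_j$ by a truncation of bounded depth, at a uniformly small cost. Such a truncation is a fixed $\chi$-continuous function of boundedly many rungs. These rungs have bounded second moments, and each changes by $O(r^{-1/2})$ in $L^2$.

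Choose $r$ large and $\eta_0$ small, so that the two bounds above total at most half of the lower bound in Step 3. Then $\|\Pi(\omega G)\|\ge\nu/C$. With (13), this gives $\|a_j-c_j\|\le\nu\le C\sigma$.

*Step 5: the case $j=d-1$.* Free the last rung $s=a_d$, so that $\bar y=1/s$ at $y=z_j$. Let $\alpha=\partial_u\lambda$. Replacing $(\lambda,\mu)$ by $(\lambda-\alpha a_d,\mu+\alpha)$ does not change $G$.

For the new pair, $\lambda$ is constant in $s$ and $s^2P=\lambda+\partial_s(s^2\mu)$. This vanishes only if $\lambda=\mu=0$ on the line. Steps 3 and 4 therefore apply to the new pair, and show that its norm is at most $C\sigma$.

It follows that $Q$ is within $C\sigma$ of $\bar y^2+\alpha a_d\bar y$ plus a constant. The homogeneous quadratic part of $Q$ is nonnegative. At the bounded vector $(x,y)=(u,-\alpha/2)$, its value is $-\alpha^2/4+O(\sigma)$. So $|\alpha|\le C\sqrt\sigma$, and $\|a_j-c_j\|\le C\sqrt\sigma$. ∎

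## C Proof of Proposition 3

Put $n=d$ in case (a) and $n=k+m$ in case (b). We call rungs $k+1,\dots,n$ the *window*. It is empty in case (a). By (G4), the rungs $c_0,\dots,c_n$ and those of the other ladders form a $2\kappa$-regular family. Write

$$K_j=K(c_{j+1},\dots,c_n),\qquad K_n=1,\quad K_{n+1}=0,\qquad\zeta_j=[c_j;\dots,c_n]=K_{j-1}/K_j.$$

In this appendix $x\sim\mathcal N(v,I)$ with $\|v\|\le N$. For nonnegative random variables, write $X\lesssim Y$ if

$$\Pr(X>tY)\le N^Ct^{-1/C}\quad\text{for all }t\ge1.$$

This relation is preserved under a bounded number of the following operations: multiplication, chaining, and summation of at most $N$ terms. By (4) and the density bound in (G1), each of $Z$, $|c_j|$, $|\zeta_j|$ and $1/|\zeta_j|$ is $\lesssim1$.

The proposition rests on the following lemma, proved afterwards.

**Lemma 3** (No Cancellation). *Let $\lambda_1,\dots,\lambda_n$ be affine in $x$, and let $\lambda_0$ be affine in $(x,\xi^*)$. Put $D=\sum_{j=0}^n\lambda_jK_j^2$. For all $0\le j\le i\le n$,*

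$$\|\lambda_j\|\,\|M_{j,i}(c)\|^2K_i^2\lesssim|D|.$$

*Proof of Proposition 3.*

*Step 1: choosing examples.* Let $T=2+e^{C_1}$, so that $(T-2)^{-m}\le\delta$. Let $v$ be the shortest translation of $x$ that adds $T$ to each window rung $c_j$ and leaves $c_0,\dots,c_k$ unchanged. Then $\|v\|\le2\kappa T\sqrt m\le N$.

Accept an example with probability $\min(1,e^{v^Tx-b})$, where $b=\|v\|^2+C\|v\|\sqrt{\ln N}$. The acceptance rate is $1/\mathrm{poly}(N)$. The accepted law is within any prescribed inverse power of $N$ of $\mathcal N(v,I)$ in total variation. We may therefore assume $x\sim\mathcal N(v,I)$. The law of $(c_0,\dots,c_k)$ is unchanged.

Let $\mathcal B$ be the event that $|c_j-T|\le1$ throughout the window. Given $c_0(x),\dots,c_k(x)$, the vector $(c_j-T)_{k<j\le n}$ is Gaussian with well-conditioned covariance. Its conditional mean has squared norm at most $C\ln N$, except with probability $N^{-3}$. Outside this exception, integrating the density over $\mathcal B$ gives

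$$\Pr(\mathcal B\mid c_0(x),\dots,c_k(x))\ge N^{-C_3}.\tag{14}$$

The constant $C_3$ does not depend on $T$. Draw $n_s=\lceil N^{C_3+10}\rceil$ accepted examples.

*Step 2: linearization.* Put $s=1/z_{k+1}$ and $\hat s=K_{k+1}/K_k$. In case (a), both are zero. In case (b), let $g(t)=[0;t_{k+1},\dots,t_n]$, so that $\hat s=g(c)$. The usual error formula for a convergent gives

$$|s-g(a)|=\frac{Z'}{K(a_{k+1},\dots,a_n)^2},\qquad Z'=\left|z_{n+1}+\frac{K(a_{k+1},\dots,a_{n-1})}{K(a_{k+1},\dots,a_n)}\right|^{-1}.$$

Freeing the true rung $a_{n+1}$ shows that $Z'\lesssim1$. With probability at least $1-N^{-4}$, all the examples therefore satisfy $Z,Z'\le N^C$ and $\Delta\le N^C\tau_*$.

Consider such an example in $\Omega\cap\mathcal B$. By (7), $\Sigma\le N^C\rho$, and the window errors satisfy $|\ell_j|\le N^C\rho$. For large $C_2$, these are all below $1/100$.

In case (b), the true window rungs exceed $T-2$, so $|s-g(a)|\le N^C\delta^2\le N^C\rho^2$. The function $g$ is holomorphic and bounded by one on the polydisc of radius one about $c$, since every argument there has modulus at least two. Its partial derivatives at $c$ are $(-1)^{j-k}K_j^2/K_k^2$ [1, Lemma 2]. Cauchy's estimate gives

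$$s-\hat s=\sum_{j=k+1}^n(-1)^{k-j}\ell_j\frac{K_j^2}{K_k^2}+O(N^C\rho^2),\qquad|s-\hat s|\le N^C\rho.\tag{15}$$

This also holds, trivially, in case (a).

By (6), $\|E-I-\sum_j\tilde\ell_jX_j\|\le\Sigma^2$. With $\mathbf s=(1,s)^T$, it follows that

$$1/\tilde z=s+\sum_{j\le k}\tilde\ell_j\det(\mathbf s,X_j\mathbf s)+O(\Sigma^2),$$

where

$$\det(\mathbf s,X_j\mathbf s)=(-1)^{k-j}\big(e_1^TM_{j,k}(c)\mathbf s\big)^2.$$

Replacing $s$ by $\hat s$ changes the sum by at most $C\Sigma|s-\hat s|$, and $e_1^TM_{j,k}(c)(1,\hat s)^T=K_j/K_k$. Replacing $\tilde\ell_0$ by $\ell_0$ costs at most $C\Delta$. Combining this with (15),

$$\left|\frac1{\tilde z}-\hat s-\sum_{j=0}^n(-1)^{k-j}\ell_j\frac{K_j^2}{K_k^2}\right|\le\nu:=N^C(\rho^2+\tau_*).\tag{16}$$

*Step 3: least squares.* The sum in (16) is linear in the coefficients of $\ell_0,\dots,\ell_n$, of which there are $O(N^2)$. Its feature vector is observable. Let $\phi$ be this vector on $\Omega\cap\mathcal B$, and zero elsewhere.

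Regress $1/\tilde z-\hat s$ on $\phi$, using the examples in $\Omega\cap\mathcal B$. Add the fitted corrections to $\hat\beta,c_0,\dots,c_k$. By (16), the error of the fit lies in

$$\mathcal E=\Big\{\vartheta:\sum_i\langle\phi_i,\vartheta\rangle^2\le n_s\nu^2\Big\}.$$

Let $\vartheta_j$ denote the block of $\vartheta$ belonging to rung $j$. Then $r'_j=\sup_{\vartheta\in\mathcal E}\|\vartheta_j\|$ are valid and computable radii. It remains to bound them. Below, $c$ still denotes the old estimates.

*Step 4: quality of the new head.* By (G5) and Markov's inequality, the sample has the following property with probability at least $1-N^{-4}$. A fresh example satisfies

$$\sup_{\vartheta\in\mathcal E}|\langle\phi,\vartheta\rangle|\le\sqrt{n_s}\,\nu,\tag{17}$$

except with probability $N^{-C_3-3}$. Fix such a sample.

For each $j\le k$, take a finite $r''_j<r'_j$ and a vector $\vartheta^{(j)}\in\mathcal E$ whose $j$th block has norm at least $r''_j$. Apply Lemma 3 to $\vartheta^{(j)}$, absorbing the signs into the $\lambda_i$.

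The features use $\xi$ in place of $\xi^*$. This changes $D$ by at most $\delta Z\|\lambda_0\|K_0^2$, which is $\lesssim\delta|D|$ by the same lemma. Since $\delta\le N^{-C_2}$, the change is at most $|D|/2$ with overwhelming probability when $C_2$ is large. So, except with probability $N^{-C_3-3}$, a fresh example in $\Omega\cap\mathcal B$ satisfies

$$r''_j\|M_{j,k}(c)\|^2\le N^C|\langle\phi,\vartheta^{(j)}\rangle|\quad\text{for all }j\le k.$$

Let $\mathcal H=\Omega\cap\{\Lambda_k(r'',c)>N^C\nu\}$. Together with (17), the last inequality gives $\Pr(\mathcal H\cap\mathcal B)\le2N^{-C_3-3}$. The event $\mathcal H$ depends only on $c_0(x),\dots,c_k(x)$. By (14), $\Pr(\mathcal H)\le3N^{-3}$, and this probability is the same without the shift $v$.

Let $r''$ increase to $r'$, and use (G4) to pass from $c$ to $a$. For $x\sim\mathcal N(0,I)$ we obtain

$$\Pr\big(\Lambda_k(r',a)>N^C\nu\big)\le\eta+C\rho+3N^{-3}\le\eta+N^{-2}.$$

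In particular the radii are finite. No exponent in these error bounds depends on $T$ or $C_1$, so the proposition follows on taking $C_2$ large. ∎

The remaining proofs use one consequence of (G2). Suppose that, after freeing one or two rungs, $X$ is a polynomial of degree at most five in coordinates of the form "freed rung plus frozen quantity". Suppose also that the conditional means of these coordinates are $\lesssim1$ in absolute value. Then

$$|\text{each coefficient of this polynomial}|\lesssim|X|.\tag{18}$$

Indeed, the coefficient norm is at most $C(1+\|\text{mean}\|)^5$ times the conditional $L^2$ norm, and (G2) bounds the probability that $|X|$ is small compared with that norm.

**Lemma 4.** *Let $\lambda$ be affine in $x$ and in $g_1+f_1,\dots,g_L+f_L$, where the $g_l$ are affine with $\|g_l\|\le C$. Then $\|\lambda\|\lesssim|\lambda|$.*

*Proof.* Write $\lambda=\lambda'(x)+\sum_l\beta_l(g_l+f_l)$. Free the first rung of $f_l$, and put $t=1/f_l$. Then $t\lambda$ is a quadratic in $t$ with constant coefficient $\beta_l$. By (18), $|\beta_l|\lesssim|t\lambda|\lesssim|\lambda|$. It follows that $|\lambda'|\lesssim|\lambda|$. Finally, $\|\lambda'\|\lesssim|\lambda'|$ by (G2) and $\|v\|\le N$. ∎

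*Proof of Lemma 3.* All matrices are evaluated at $c$. We free rungs within the family consisting of $c_0,\dots,c_n$ and the rungs of the other ladders. Those ladders then stay frozen, so every $\lambda_j$ is affine in the freed coordinates.

*Step 1: comparing continuants.* We claim that

$$\|M_{j,i}\|\,|K_i|\lesssim|K_j|\qquad(0\le j\le i\le n).\tag{19}$$

This is trivial for $i=j$. For $i=j+1$, it follows from $K_j/K_i=\zeta_i$. For $i\ge j+2$, free rungs $j+1$ and $i$ in the identity

$$K_j/K_i=(c_{j+1},1)\,M_{j+1,i-1}\,(\zeta_i,1)^T.$$

By (18), $\|M_{j+1,i-1}\|\lesssim|K_j/K_i|$. Also $\|M_{j,i}\|\lesssim\|M_{j+1,i-1}\|$. This proves (19). In view of Lemma 4, it now suffices to show that

$$|\lambda_j|K_j^2\lesssim|D|\qquad(0\le j\le n).\tag{20}$$

*Step 2: isolating partial sums.* Let $(k_{i,j},k_{i,j-1})$ be the first row of $M_{i,j}$, so that $k_{j,j}=1$ and $k_{j,j-1}=0$. Define

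$$D_j=\sum_{i\le j}\lambda_ik_{i,j}^2,\qquad B_j=\sum_{i\le j}\lambda_ik_{i,j}k_{i,j-1},$$

and set both to zero for negative $j$. Then $D=D_n$.

Fix $j\le n-2$. Free rungs $j+1$ and $j+2$, with coordinates $s=c_{j+1}$ and $t=\zeta_{j+2}$. We have

$$K_{j+1}=tK_{j+2},\qquad K_j=(st+1)K_{j+2},\qquad K_i=k_{i,j}K_j+k_{i,j-1}K_{j+1}\quad(i\le j).$$

The continuants $K_i$ with $i\ge j+2$ are frozen. Hence

$$D/K_{j+2}^2=\alpha_1(st+1)^2+\alpha_2(st+1)t+\alpha_3t^2+\alpha_4,\tag{21}$$

where the four $\alpha$'s are affine in $(s,t)$, and $\alpha_1=D_j$.

The polynomial (21) determines $\alpha_1$. To see this, suppose that it vanishes. The terms of degree five show that $\alpha_1$ is constant. The terms of degree four show that the linear part of $\alpha_2$ is $-\alpha_1s$. The coefficient of $st$ is then $2\alpha_1-\alpha_1$, so $\alpha_1=0$.

The coefficients of $\alpha_1$ are thus fixed linear functions of the coefficients of (21). By (18), $|D_j|K_{j+2}^2\lesssim|D|$. Since $|st+1|\lesssim1$, also $|D_j|K_j^2\lesssim|D|$. With (19), this gives

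$$|D_j|K_i^2\lesssim|D|\qquad(j\le n-2,\ j\le i\le n).\tag{22}$$

*Step 3: isolating single rungs.* The recursion $k_{i,j}=c_jk_{i,j-1}+k_{i,j-2}$, valid for $i<j$, yields

$$\lambda_j=D_j-c_j^2D_{j-1}-2c_jB_{j-1}-D_{j-2},\qquad B_j=\sum_{i\le j}c_iD_{i-1}.\tag{23}$$

So $\lambda_j$ is a sum of $O(N)$ terms, each of which is some $D_i$ with $i\le j$ times a factor of size $\lesssim1$. Now (22) proves (20) for $j\le n-2$.

For the last two rungs, apply (23) at $j=n$ and $j=n-1$. This shows that $D-\lambda_n-c_n^2\lambda_{n-1}$ is a sum of the same kind, involving only $D_0,\dots,D_{n-2}$. Since $K_n=1$, (22) gives $|\lambda_n+c_n^2\lambda_{n-1}|\lesssim|D|$.

Free rung $n$. The four coefficients of this cubic in $c_n$ are exactly the coefficients of $\lambda_n$ and $\lambda_{n-1}$ on the line. By (18), $|\lambda_n|+|\lambda_{n-1}|\lesssim|D|$. Since $|K_{n-1}|=|c_n|\lesssim1$, this completes the proof of (20). ∎
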